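# A short proof of global convergence for a nonmonotone trust region method with adaptive radius

Claude

*Autonomous unpublished manuscript*

**Keywords:** Unconstrained optimization; Trust region method; Nonmonotone technique; Adaptive radius; Global convergence

**Abstract.** We give a short, self-contained proof of the global convergence theorem for the nonmonotone adaptive trust region method of Ahookhosh and Amini (2010). We assume that the objective is bounded below, that its gradient is uniformly continuous on the initial level set, and that the model matrices are bounded. The method then stops for every positive tolerance, which is the theorem for the algorithm as published. With zero tolerance, the whole gradient sequence of an infinite run tends to zero, provided the curvature that defines the radius is bounded away from zero. The original proof uses this last condition without stating it, and a one-dimensional example shows that it cannot be omitted. Our argument needs no Lipschitz constant, Taylor expansion or summation, and it avoids the backward induction of Grippo, Lampariello and Lucidi.

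## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. The notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.
- $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$, and $B_k$ is a symmetric matrix.
- $L=\{x: f(x)\le f_0\}$ is the initial level set.

A trust region method obtains its trial step $d_k$ from the subproblem

$$\min\ m_k(d)=g_k^Td+\tfrac12 d^TB_kd,\qquad \|d\|\le\delta_k, \tag{2}$$

and compares the change in $f$ with the predicted reduction $\mathrm{pred}_k=-m_k(d_k)$.

Zhang, Zhang and Liao [2] computed the radius from $g_k$ and $B_k$. In the later rule of Shi and Guo [3], one fixes $\tau\in(0,1]$ and takes $q_k\ne0$ with

$$-g_k^Tq_k\ge\tau\|g_k\|\|q_k\|. \tag{3}$$

One then sets

$$b_k=\frac{q_k^TB_kq_k}{\|q_k\|^2}+i,\qquad \Delta_k=\frac{-g_k^Tq_k}{b_k\|q_k\|}, \tag{4}$$

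where $i$ is the least nonnegative integer that makes $b_k$ positive. The radii $\Delta_k,\rho\Delta_k,\rho^2\Delta_k,\dots$ are tried in turn.

Independently of the choice of radius, Grippo, Lampariello and Lucidi [4] proposed to measure decrease from the largest of the last few function values. Ahookhosh and Amini [1] joined this test to the radius (4). Their main result [1, Theorems 3.3 and 3.4] is that the method either stops or satisfies $\|g_k\|\to0$.

The proof in [1] rests on seven lemmas and a separate treatment of reduced and unreduced radii. Its core is the backward induction of [4], which shows alternately that steps vanish and that function values converge. This induction remains the usual tool. The analysis of the maximum rule by Grapiglia and Sachs [5, Corollary 3.2] quotes its conclusion, and it is carried out in full in the recent work [6, Lemma 3.7].

Two shorter arguments are the closest to ours.

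- For line searches with a Lipschitz gradient, Dai [7] sums the decrease over blocks of iterations and then uses a growth bound $\|g_{k+1}\|\le C\|g_k\|$. The idea of passing a small gradient forward is his.
- For a related trust region method, Kamandi and Amini [8, Theorem 3.7] argue for $\liminf\|g_k\|=0$ from the step that produced the current maximum. That step is also the starting point in [4].

We combine these two ideas with a single estimate, Lemma 2.1. It is proved by looking at the last zero of a function of one variable, a variant of the textbook argument for the existence of Wolfe steps [9, Lemma 3.1]. That zero lies in $L$, so no error estimate along the trial segment is needed. The backward induction of [4] then disappears, and so do the blocks, the series and the Lipschitz hypothesis of [7].

The statement of the theorem needs one clarification. The algorithm in [1] has a tolerance $\epsilon>0$, so its theorem literally asserts finite termination. We prove this under (H1) and (H2) below. The limit $\|g_k\|\to0$ has separate content when $\epsilon=0$. The proof in [1] obtains it by treating a lower bound for $b_k$ as independent of $k$. We prove the limit under that same condition, called (H3), and show that it is false without it.

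Section 2 presents the algorithm and two lemmas. Section 3 proves global convergence, Section 4 gives the counterexample, and Section 5 concludes.

## 2. The algorithm

Fix an integer $N\ge0$ and let

$$F_k=f_{l(k)}=\max\{f_j:\ \max(0,k-N)\le j\le k\}, \tag{5}$$

where $l(k)$ is an index attaining the maximum. As in [1], the subproblem may be solved inexactly, provided that for a fixed $\beta>0$

$$\|d_k\|\le\delta_k,\qquad \mathrm{pred}_k\ge\beta\|g_k\|\min\{\delta_k,\ \|g_k\|/\|B_k\|\}. \tag{6}$$

The last quotient is read as $+\infty$ if $B_k=0$.

**Algorithm 2.1** (Ahookhosh and Amini [1]).

*Step 1.* Take $x_0$, $B_0$, $\mu,\rho\in(0,1)$ and $\epsilon\ge0$. Put $k=0$.

*Step 2.* Stop if $\|g_k\|\le\epsilon$.

*Step 3.* Select $q_k$ satisfying (3) and put $\delta_k=\Delta_k$.

*Step 4.* Find $d_k$ satisfying (6).

*Step 5.* If $F_k-f(x_k+d_k)<\mu\,\mathrm{pred}_k$, reject $d_k$, replace $\delta_k$ by $\rho\delta_k$ and return to Step 4.

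*Step 6.* Put $x_{k+1}=x_k+d_k$, select $B_{k+1}$, increase $k$ by one and return to Step 2.

As in the analysis of [1], $q_k$ stays fixed while the radius is reduced. The standing assumptions are:

**(H1)** $f$ is bounded below, and $g$ is uniformly continuous on $L$.

**(H2)** There is $M\ge1$ with $\|B_k\|\le M$ for all $k$.

The next assumption is used only in the second part of Theorem 3.1.

**(H3)** There is $\lambda>0$ with $b_k\ge\lambda$ for all $k$.

**Remark 2.1.** The display of (H1) is missing from the copy of [1] available to us. Our (H1) follows from each of the settings indicated by [1, Remark 2.1]: either $L$ is bounded, or $f$ is bounded below and $g$ is uniformly (or Lipschitz) continuous on an open convex set containing $L$. Condition (H3), with the same letter $\lambda$, is what the proof of [1, Lemma 3.1] uses. It is not the assumption labelled (H3) in Section 4 of that paper.

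**Remark 2.2.** In (4), we have $b_k\le M$ if $i=0$ and $b_k\le1$ otherwise. Hence (3) and the Cauchy–Schwarz inequality give

$$\tau\|g_k\|/M\le\Delta_k\le\|g_k\|/b_k. \tag{7}$$

**Lemma 2.1.** *Assume (H1) and (H2). For every $\eta>0$ there is $c>0$, independent of $k$, with the following property. If $x_k\in L$ and $\|g_k\|\ge\eta$, then Steps 4 and 5 accept a step after finitely many trials, and*

$$F_k-f_{k+1}\ge c.$$

**Proof.** By (H1), choose $0<r\le\tau\eta/M$ so small that

$$\|g(y)-g(x)\|+Mr<(1-\mu)\beta\eta\qquad\text{for all }x,y\in L\text{ with }\|y-x\|\le r. \tag{8}$$

Then $\Delta_k\ge r$ by (7), and every trial satisfies $\mathrm{pred}_k\ge\beta\eta\min\{\delta_k,r\}$ by (6).

Suppose that a trial with $\delta_k\le r$ is rejected. Since $F_k\ge f_k$, the function

$$\varphi(t)=f(x_k+td_k)-f_k+t\mu\,\mathrm{pred}_k$$

has $\varphi(0)=0<\varphi(1)$. Let $t$ be its last zero in $[0,1]$, and put $y=x_k+td_k$. From $\varphi(t)=0$ we get $f(y)\le f_k$, so $y\in L$. As $\varphi>0$ on $(t,1]$, we also get $\varphi'(t)=g(y)^Td_k+\mu\,\mathrm{pred}_k\ge0$. Therefore, by (8),

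$$(1-\mu)\,\mathrm{pred}_k\le g(y)^Td_k+\mathrm{pred}_k=(g(y)-g_k)^Td_k-\tfrac12d_k^TB_kd_k<(1-\mu)\beta\eta\,\delta_k .$$

This contradicts $\mathrm{pred}_k\ge\beta\eta\delta_k$.

So only radii larger than $r$ can be rejected. Since the first radius is at least $r$, the loop ends with $\delta_k\ge\rho r$. Thus $F_k-f_{k+1}\ge\mu\,\mathrm{pred}_k\ge\mu\beta\eta\rho r=:c$. $\square$

**Lemma 2.2.** *Assume (H1) and (H2). Then Algorithm 2.1 is well defined, its iterates lie in $L$, and $\{F_k\}$ converges if the run is infinite.*

**Proof.** Suppose that $F_k\le f_0$, as is true for $k=0$. Then $x_k\in L$. Unless the algorithm stops, Lemma 2.1 with $\eta=\|g_k\|$ provides $x_{k+1}$ with $f_{k+1}<F_k$. Hence $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k\le f_0$. So $\{F_k\}$ is nonincreasing, and it is bounded below by (H1). $\square$

## 3. Convergence analysis

The step that produces a maximum in (5) must start from a small gradient, and the current iterate is at most $N+1$ steps later. This is all that remains to be used.

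**Theorem 3.1.** *Assume (H1) and (H2).*

*(i) Every infinite run of Algorithm 2.1 satisfies $g_{l(k)-1}\to0$. In particular $\liminf\|g_k\|=0$, and the algorithm stops after finitely many iterations whenever $\epsilon>0$.*

*(ii) If (H3) also holds, then the algorithm either stops or generates an infinite sequence with*

$$\lim_{k\to\infty}\|g_k\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\frac{g_k^Tq_k}{\|q_k\|}=0 .$$

**Proof.** (i) For $k>N$, put $j=l(k)-1\ge k-N-1$. Since $f_{j+1}=F_k$, Lemma 2.2 gives

$$F_j-f_{j+1}=F_j-F_k\to0\qquad(k\to\infty).$$

By Lemma 2.1, for each $\eta>0$ we must have $\|g_j\|<\eta$ for all large $k$.

(ii) By (7) and (H3), $\|x_{k+1}-x_k\|\le\|g_k\|/\lambda$. As $g$ is uniformly continuous on $L$, every sequence of indices $\{j_k\}$ satisfies

$$g_{j_k}\to0\quad\Longrightarrow\quad g_{j_k+1}\to0 .$$

Start from $j_k=l(k)-1$ and apply this implication $N+1$ times. Since $l(k)\le k\le l(k)+N$, we obtain

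$$\|g_k\|\le\max_{0\le i\le N}\|g_{l(k)+i}\|\to0 .$$

Finally, $|g_k^Tq_k|/\|q_k\|\le\|g_k\|$. $\square$

**Remark 3.1.** Assumption (H3) was used only to obtain $\|d_k\|\le\bar c\|g_k\|$ for a constant $\bar c$. This is inequality (15) of [1], and it may replace (H3).

No such condition is needed if $N=0$, because then $l(k)=k$. Nor is one needed if $x_k\to x^*$, because then (i) gives $g(x^*)=0$. The superlinear and quadratic rate theorems of [1] assume convergence of the iterates, so part (i) already supplies the limit $g_k\to0$ that they use.

**Remark 3.2.** The printed algorithm in [1] returns to Step 3 after a rejection, which would allow a new $q_k$ at each trial. If (H3) holds for all these choices, (7) shows that the radii still tend to zero and that each is at least $\rho\tau\lambda/M$ times the preceding one. The proofs then hold with this number in place of $\rho$ in the constant $c$.

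## 4. A counterexample

We now show that (H3) cannot be deleted from Theorem 3.1(ii), even for a strictly convex quadratic with positive definite models.

**Proposition 4.1.** *Let $f(x)=x^2/2$ on $\mathbb R$, let $\mu,\rho\in(0,1)$ and $N\ge1$, and take $\epsilon=0$. There are $x_0$ and $B_k\in(0,1)$ for which Algorithm 2.1, with $q_k=-g_k$ and exact solutions of (2), runs forever and $g_{2j}\to1$.*

**Proof.** Put $a_j=1+2^{-j}$ and $e_j=(1-\mu)2^{-j-1}$, and define

$$x_{2j}=a_j,\qquad x_{2j+1}=-e_j,\qquad B_k=\frac{|x_k|}{|x_k|+|x_{k+1}|}.$$

At $x_k$ we have $g_k=x_k\neq0$, $b_k=B_k$ and $\Delta_k=|x_k|+|x_{k+1}|$. The signs of the $x_k$ alternate, so the solution of (2) for this radius is $d_k=-x_k/B_k=x_{k+1}-x_k$. It has $\mathrm{pred}_k=|x_k|\Delta_k/2$, and so satisfies (6) with $\beta=1/2$.

Because $N\ge1$, both $F_{2j}$ and $F_{2j+1}$ are at least $a_j^2/2$. Consequently,

$$\frac{F_{2j}-f_{2j+1}}{\mathrm{pred}_{2j}}\ge\frac{a_j^2-e_j^2}{a_j(a_j+e_j)}=1-\frac{e_j}{a_j}>\mu,$$

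$$\frac{F_{2j+1}-f_{2j+2}}{\mathrm{pred}_{2j+1}}\ge\frac{a_j^2-a_{j+1}^2}{e_j(e_j+a_{j+1})}\ge\frac{a_j-a_{j+1}}{e_j}=\frac1{1-\mu}>\mu .$$

Every first trial is thus accepted. The algorithm generates $\{x_k\}$, and $g_{2j}=a_j\to1$. $\square$

In this example (H1) and (H2) hold, while $|d_{2j+1}|/|g_{2j+1}|\to\infty$ and $\{f_k\}$ diverges. For $\epsilon=0$, therefore, Lemmas 3.1 and 3.2 and Theorems 3.3 and 3.4 of [1] all need an additional hypothesis. The matrices here are prescribed, as those statements permit. The example makes no claim about a particular quasi-Newton update.

## 5. Conclusions

Global convergence of the Ahookhosh–Amini method follows from two facts. A gradient bounded away from zero forces a fixed decrease from the reference value, and under (H3) a small gradient is followed by another small gradient. The first fact gives termination for every positive tolerance under (H1) and (H2). The second gives convergence of the whole gradient sequence to zero, which can fail without (H3) for every $N\ge1$.

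## References

[1] M. Ahookhosh, K. Amini, A nonmonotone trust region method with adaptive radius for unconstrained optimization problems, Comput. Math. Appl. 60 (2010) 411–422.

[2] X. Zhang, J. Zhang, L. Liao, An adaptive trust region method and its convergence, Sci. China Ser. A 45 (2002) 620–631.

[3] Z.-J. Shi, J. Guo, A new trust region method with adaptive radius, Comput. Optim. Appl. 41 (2008) 225–242.

[4] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[5] G.N. Grapiglia, E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072.

[6] P. Liu, B. Mordukhovich, H. Shen, Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization, arXiv:2612.26320 (2026).

[7] Y.-H. Dai, On the nonmonotone line search, J. Optim. Theory Appl. 112 (2002) 315–330.

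[8] A. Kamandi, K. Amini, A new nonmonotone adaptive trust region algorithm, Appl. Math. 67 (2022) 233–250. Theorem numbering follows arXiv:1902.06209.

[9] J. Nocedal, S.J. Wright, Numerical Optimization, second ed., Springer, New York, 2006.
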